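# Bounded-radius Second-order Methods Can Need Exponentially Many Iterations on Softmax Policies, While Doubling Gradient Steps Need Polynomially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations trust-region methods with exact derivatives need to find a near-optimal unregularized tabular softmax policy. For every radius cap $\Delta\ge1$ and every large $n$, we construct a three-action MDP with $\mathrm{poly}(n,\Delta)$ states, effective horizon $\mathrm{poly}(n)$ and a uniform initial distribution. Started from the uniform policy, the dimension-reduced method DR-SOPO and the full trust-region Newton method stay $1/4$-suboptimal for $2^{n/4}$ iterations, however their radii are chosen below the cap. In contrast, normalized policy gradient with a step length that doubles at every iteration finds an $\epsilon$-optimal policy in $\tilde{\mathcal O}(|\mathcal S||\mathcal A|^2/(1-\gamma))$ iterations, in exact arithmetic, on every finite discounted MDP whose initial distribution has full support. Steps this long cannot be avoided in general: from a starting point with logits of size $\mathcal O(n)$, policy gradient must travel a distance $2^{n/4}$ under any choice of step sizes.

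## 1 Introduction

Policy gradient (PG) methods (Williams, 1992) search for a good policy by local ascent on the expected return. The return is nonconcave and often nearly flat, which has motivated methods that also use its curvature. Liu et al. (2023) proposed DR-SOPO, which adapts the dimension-reduced trust-region method of Zhang et al. (2022). It optimizes a quadratic model over the plane spanned by the gradient and the previous step. They bounded the cost of reaching approximately stationary points for this method and for its full-dimensional version. They then asked how these methods behave on policy classes for which global optimality can be guaranteed.

The basic class of this kind is the tabular softmax class. There, PG with exact gradients, a small step size and an initial distribution of full support converges to the optimal value (Agarwal et al., 2021). However, Li et al. (2023) showed that with a small constant step size it can need a doubly exponential number of iterations. The time is spent on plateaus where the gradient is tiny. A trust-region method looks like the natural cure, because its step does not shrink with the gradient and its model detects directions of escape.

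We show that curvature does not give a polynomial bound when the radius is capped, and that a growing radius gives one without any curvature. Unless stated otherwise, our results concern unregularized tabular softmax policies with exact derivatives.

- First, we prove an exponential lower bound for DR-SOPO, for Krylov trust-region methods and for the full trust-region Newton method. It holds for every radius rule below a given cap, on an MDP whose size is polynomial in the cap (Theorem 3.5). For inverse-polynomial radii it holds even if the return itself is maximized in each trust region (Theorem 3.4). For cubic regularization with parameter at least one, the bound is doubly exponential (Corollary 3.6).
- Second, we prove that the linear model with a doubling radius converges in polynomially many iterations on every finite discounted MDP with an initial distribution of full support (Theorem 4.2). The initial distribution enters only through a double logarithm. To our knowledge, no polynomial bound for general MDPs was known for softmax PG under any step-size rule, without a regularizer or a preconditioner.
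- Finally, we show that from some starting points PG needs exponentially long steps to finish in polynomially many iterations (Theorem 4.3). We also show that from a distant starting point the quadratic model of DR-SOPO can refuse long steps even when the radius allows them (Proposition 4.4).

**Comparison with TRPO.** Our trust regions are Euclidean balls in the parameter, as in Liu et al. (2023). TRPO (Schulman et al., 2015) and natural PG use the KL geometry. Our lower bounds do not apply to them, and natural PG has polynomial guarantees (Agarwal et al., 2021).

### 1.1 More on Related Work

**Global convergence of softmax PG.** Mei et al. (2020) proved an $\mathcal O(1/t)$ rate, and Mei et al. (2021) proved a linear rate for normalized PG with a fixed step length. Liu, Li and Wei (2024) treated large and adaptive step sizes. These bounds depend on the smallest probability given to optimal actions during the run, which they do not bound by an inverse polynomial. Mei and Osband (2026) speed up the escape from suboptimal corners by changing the direction of the update.

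Large or geometrically growing steps are known to work for projected PG and policy mirror descent, because they approximate policy iteration (Bhandari and Russo, 2021; Xiao, 2022). That argument fails for softmax PG, where a long step selects the action with the largest product of probability and advantage.

The closest lower bound is that of Li et al. (2023). We take from them the idea of a chain of three-action states in which each state multiplies the logarithm of the delay by $3/2$. Their proof follows the exact constant-step recursion. We use a different chain and bound the length of the path. Our argument tolerates an adversarial error in every direction taken, and this is what lets it cover second-order and subspace steps.

**Second-order policy optimization.** Khorasani et al. (2025) and Sun et al. (2025) reach approximate second-order stationary points with $\tilde{\mathcal O}(\epsilon^{-3})$ samples. Global rates are available under gradient domination with a uniform constant, both for cubic Newton (Masiha et al., 2022) and for variance-reduced PG (Cesani et al., 2026). Along the paths we study, that constant is doubly exponentially large.

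**Paper structure.** Section 2 fixes the setting. Section 3 gives the lower bounds, and Section 4 analyzes the doubling rule. Section 5 lists what remains open. The longer proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural unless a base is shown. "Large $n$" means that $n$ exceeds an absolute constant.

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ ($|\mathcal A|\ge2$), rewards in $[-1,1]$, discount $\gamma$ and initial distribution $\rho$. Put $\Gamma=1/(1-\gamma)$ and $\rho_{\min}=\min_s\rho(s)$. The softmax policy is $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$. Its infinite-horizon value, action-value and advantage functions are $V_\theta$, $Q_\theta$ and $A_\theta=Q_\theta-V_\theta$.

We maximize $J(\theta)=\sum_s\rho(s)V_\theta(s)$, whereas Liu et al. (2023) minimize a cost. The optimal values are $J^*$ and $V^*$. The policy gradient theorem gives
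$$\nabla J(\theta)(s,a)=\nu_\theta(s)\,\pi_\theta(a\mid s)\,A_\theta(s,a),\qquad \rho(s)\le\nu_\theta(s)\le\Gamma,\tag{1}$$
where $\nu_\theta(s)$ is the expected discounted number of visits to $s$. The entries of (1) sum to zero at each state.

For iterates $\theta_t$ we write $g_t=\nabla J(\theta_t)$, $H_t=\nabla^2J(\theta_t)$ and $d_t=\theta_{t+1}-\theta_t$. We abbreviate $V_{\theta_t},Q_{\theta_t},A_{\theta_t}$ to $V_t,Q_t,A_t$. The following fact is known (Liu, Li and Wei, 2024).

**Lemma 2.1 (Monotone improvement).** If $\theta'=\theta+\eta\nabla J(\theta)$ with $\eta\ge0$, then $V_{\theta'}\ge V_\theta$ at every state.

*Proof.* Fix $s$ and put $x_a=\pi_\theta(a\mid s)A_\theta(s,a)$. The sum $\sum_a\pi_{\theta'}(a\mid s)A_\theta(s,a)$ is a positive multiple of $\sum_ax_ae^{\eta\nu_\theta(s)x_a}\ge\sum_ax_a=0$. The policy improvement theorem finishes the proof. ∎

## 3 DR-SOPO with Bounded Radii

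### 3.1 Algorithm

At iteration $t$, a trust-region method chooses a radius $\Delta_t>0$, a continuously differentiable model $m_t$, and a subspace $\mathcal L_t$ containing $\nabla m_t(0)$. It computes
$$d_t\in\arg\max\{m_t(d):\ d\in\mathcal L_t,\ \|d\|\le\Delta_t\}.\tag{2}$$
It may also reject the step and set $d_t=0$. We place no restriction on how radii are selected or steps are rejected.

The *quadratic model* is $m_t(d)=g_t^{\mathsf T}d+\frac12d^{\mathsf T}H_td$. We consider three methods that use it.

- **DR-SOPO** takes for $\mathcal L_t$ the span of $g_t$ and the last accepted step, if there is one.
- **Krylov methods** take $\mathcal L_t=\mathrm{span}\{g_t,H_tg_t,\dots,H_t^{k_t}g_t\}$ for any $k_t\ge0$.
- **Trust-region Newton** takes the whole space.

**Table 1.** Iteration complexity for unregularized softmax policies with exact derivatives. The lower bounds are for constant accuracy.

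| Method | Step control | Iterations |
|---|---|---|
| PG (Li et al., 2023) | small constant step size | doubly exponential in $\Gamma$ |
| DR-SOPO, Krylov, Newton (Theorem 3.5) | any radii $\le\Delta$ | $\ge2^{n/4}$ on an MDP of size $\mathrm{poly}(n,\Delta)$ |
| Cubic Newton (Corollary 3.6) | any parameters $\ge1$ | $\ge\exp(2^{n/5})$ on an MDP of size $\mathrm{poly}(n)$ |
| Normalized PG (Theorem 4.2) | doubling radii | polynomial whenever $\rho_{\min}>0$ |

### 3.2 The hard instance

Let $\delta=1/(32n)$. The chain $\mathfrak C_n$ has states $1,\dots,n$ and an absorbing state of reward zero, and $\rho$ is uniform on all of them. The actions are $\mathsf a$ (advance), $\mathsf h$ (halt) and $\mathsf b$ (a decoy). Writing states as subscripts, we require
$$Q_i(\mathsf a)=(1-2\delta)V_{i-1}-2\delta,\qquad Q_i(\mathsf h)=\delta V_{i-1},\qquad Q_i(\mathsf b)=\delta^2V_{i-2},\tag{3}$$
with the constants $V_0=1$ and $V_{-1}=0$.

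Each expression in (3) has the form $r+\beta V_j$, where $|r|\le1$, $0\le\beta\le1-2\delta$, and either $\beta=0$ or $1\le j<i$. We realize it with the discount $\gamma=1-2\delta$. The action pays $r$, moves to $j$ with probability $\beta/\gamma$, and is absorbed otherwise. Thus $\Gamma=16n$.

All values lie in $[-1,1]$. It is optimal to advance everywhere, and the optimal values satisfy $v_0=1$ and $v_i=(1-2\delta)v_{i-1}-2\delta\ge7/8$.

Put $F=\sum_{i=1}^nV_i=(n+1)J$ and $G=\nabla F$. No state other than the absorbing one is visited twice, so
$$G(i,x)=\nu_i\,\pi_i(x)A_i(x)\quad\text{with}\quad1\le\nu_i\le n.\tag{4}$$
The three action values at state $1$ are distinct, so $G$ never vanishes.

For $Y>0$, let $\theta^Y$ give the logits $(Y,0,-Y)$ to $(\mathsf h,\mathsf b,\mathsf a)$ at every state.

**Moving the start to the uniform policy.** Let $Y=1206\log n$ and $(\alpha_{\mathsf h},\alpha_{\mathsf b},\alpha_{\mathsf a})=(1,e^{-Y},e^{-2Y})$. The lazy chain $\mathfrak L_n$ has the same states, actions and $\rho$, and discount $\gamma=1-2\delta e^{-2Y}$. An action $x$ with data $(r,\beta,j)$ pays $\alpha_xr$. It stays in place with probability $(1-\alpha_x)/\gamma$, moves to $j$ with probability $\alpha_x\beta/\gamma$, and is absorbed otherwise. The first two probabilities sum to at most $(1-2\delta\alpha_x)/\gamma\le1$.

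The Bellman equation of $\mathfrak L_n$ rearranges to
$$V_i=\frac{\sum_x\pi_i(x)\alpha_xQ_i(x)}{\sum_x\pi_i(x)\alpha_x},$$
with $Q_i(x)$ given by (3). Therefore
$$J_{\mathfrak L_n}(\theta)=J_{\mathfrak C_n}(\theta+\theta^Y).\tag{5}$$
The effective horizon of $\mathfrak L_n$ is $n^{\mathcal O(1)}$. The exponent is large, and we have not tried to reduce it.

### 3.3 Complexity analysis

On this chain the curvature is small wherever the gradient is small. This is a case of the non-uniform smoothness of Mei et al. (2021).

**Lemma 3.1 (Relative smoothness).** On $\mathfrak C_n$ with $n\ge4$, we have $\|\nabla^2F\|\le3n^3\|G\|$ everywhere. If $3n^3\|d\|\le1$, then
$$\|G(\theta+d)-G(\theta)\|\le6n^3\|d\|\,\|G(\theta)\|.$$

Let $\pi^{(k)}$ be the deterministic policy that advances at the states up to $k$ and halts at the others. We mark its quantities by the superscript $(k)$. By (3), $V_j^{(k)}=\delta^{j-k}v_k$ for $j\ge k$, and hence
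$$\begin{aligned}&A^{(k)}_j(\mathsf a)\ge\delta,&&A_j^{(k)}(\mathsf b)\le-\delta/2&&\text{if }j=k+1,\\&A^{(k)}_j(\mathsf a)\le-\delta,&&A_j^{(k)}(\mathsf b)=0&&\text{if }j\ge k+2.\end{aligned}\tag{6}$$
So the decoy is neutral until advancing becomes profitable, and it is harmful from then on.

For $0\le i<n$, we say that $\theta$ is *in stage $i$* if $\mathsf h$ is a most likely action at every state $j>i$ and, when $i\ge1$, also $F(\theta)\ge F^{(i-1)}-\delta/4$.

**Lemma 3.2 (Plateaus).** Let $K=24n^2/\delta$. If $\theta$ is in stage $i$, there is $k\in\{i-1,i\}$ with $k\ge0$ such that
$$\max_j|V_j-V_j^{(k)}|\le K\|G(\theta)\|.$$

The mechanism behind the next lemma is as follows. Suppose the gradient has dropped to $e^{-X}$ while the decoy at state $j$ is still neutral. The logits at $j$ are then about $(X/2,0,-X/2)$. Once advancing becomes profitable, the decoy has a much larger gradient than $\mathsf a$. It must fall to the level of $\mathsf a$ before $\mathsf a$ can rise. The logits sum to zero, so they pass through $(X,-X/2,-X/2)$, and the next plateau has gradient $e^{-3X/2}$.

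**Lemma 3.3 (Near-gradient paths are long).** Let $n$ be large, $0<\kappa\le n^{-6}$ and $Y=201\log(1/\kappa)$. On $\mathfrak C_n$, let $\theta_0=\theta^Y$ and
$$\theta_{t+1}=\theta_t+\lambda_t\Big(\frac{g_t}{\|g_t\|}+e_t\Big),\qquad\lambda_t\ge0,\quad0\le t<T.$$
Assume one of the following:

1. $\lambda_t\le\kappa$ and $\|e_t\|\le\kappa$ for all $t$;
2. $e_t=0$ for all $t$, and $\sum_{t<T}\lambda_t\le1/\kappa$.

If $J^*-J(\theta_T)\le1/4$, then $\sum_{t<T}\lambda_t\ge2^{n/4}$. Moreover, some earlier iterate has $J^*-J(\theta_t)>1/4$ and $\|g_t\|\le\exp(-2^{n/4})$.

The errors $e_t$ are arbitrary and may be chosen with full knowledge of the MDP. By Lemma 3.1, a short trust-region step differs from a normalized gradient step only by such an error.

**Theorem 3.4 (Small radii, any subspace).** Let $n$ be large. Run (2) on $\mathfrak L_n$ from $\theta_0=0$ with radii $\Delta_t\le n^{-10}$. Suppose that
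$$\|\nabla m_t(d)-g_t\|\le\tfrac18n^{-6}\|g_t\|\quad\text{whenever }\|d\|\le\Delta_t.\tag{7}$$
Then $J^*-J(\theta_t)>1/4$ for all $t\le2^{n/4}$. Condition (7) holds for the linear model, for the quadratic model, and for the exact model $m_t(d)=J(\theta_t+d)$.

Condition (7) also admits estimated gradients and Hessians, provided their errors are small relative to $\|g_t\|$. Larger radii are handled by taking copies of the chain.

**Theorem 3.5 (Lower bound for DR-SOPO and trust-region Newton).** Let $n$ be large and $\Delta\ge1$. There is an MDP with three actions, $\mathcal O(\Delta^2n^{21})$ states, $\Gamma=n^{\mathcal O(1)}$ and uniform $\rho$ with the following property. DR-SOPO, every Krylov method and trust-region Newton, run from $\theta_0=0$ with exact derivatives and any radii $\Delta_t\le\Delta$, satisfy
$$J^*-J(\theta_t)>1/4\qquad\text{for all }t\le2^{n/4}.$$

**Corollary 3.6 (Cubic regularization).** Take the MDP of Theorem 3.5 with $\Delta=1$. Start from $\theta_0=0$, and let $d_t$ maximize $g_t^{\mathsf T}d+\frac12d^{\mathsf T}H_td-\frac{M_t}6\|d\|^3$, with any $M_t\ge1$. Then $J^*-J(\theta_t)>1/4$ for all $t\le\exp(2^{n/5})$.

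These results are consistent with the stationarity bounds of Liu et al. (2023). By Lemmas 3.1 and 3.3, every successful run passes a $1/4$-suboptimal point at which both the gradient and the Hessian are doubly exponentially small.

## 4 Policy Gradient with Doubling Radii

### 4.1 Algorithm

With the linear model, the solution of (2) is a normalized gradient step. By Lemma 2.1 this step never lowers the return, so we accept it and double the radius. If $g_t=0$ and $\rho_{\min}>0$, all advantages vanish and the policy is optimal.

> **Algorithm 1 (Doubling PG).** Given $\theta_0$ and $\Delta_0\ge1$, for $t=0,1,\dots$:
> 1. Compute $g_t$, and stop if $g_t=0$.
> 2. Set $\theta_{t+1}=\theta_t+\Delta_tg_t/\|g_t\|$.
> 3. Set $\Delta_{t+1}=2\Delta_t$.

### 4.2 Complexity analysis

An improving action can be hidden for a long time by actions with larger gradients. A step that is much longer than the hidden action's logit deficit makes one of these competitors so unlikely that it cannot interfere again soon. Actions are therefore served roughly in turn, much as in the round-robin pivot rule of Cunningham (1979) for the simplex method.

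**Lemma 4.1 (No improving action waits long).** Let $\rho_{\min}>0$ and $\xi\in(0,1]$, and put
$$m=|\mathcal S||\mathcal A|,\qquad w=5m|\mathcal A|,\qquad L=\log\frac{8m^2\Gamma^2}{\rho_{\min}\xi}.$$
Suppose $\Delta_{t_0}\ge L+\|\theta_0\|$. Then for every pair $(s,a)$, any $w$ consecutive iterations of Algorithm 1 from time $t_0$ on contain one with $A_t(s,a)<\xi$.

**Theorem 4.2 (Convergence rate of Doubling PG).** Let $\rho_{\min}>0$ and $\epsilon\in(0,1]$, and define $L$ as above with $\xi=\epsilon/(2\Gamma)$. With exact gradients, Algorithm 1 either stops at an optimal policy or satisfies $\|V^*-V_T\|_\infty\le\epsilon$ for every
$$T\ \ge\ 5|\mathcal S||\mathcal A|^2\Big\lceil\Gamma\log\frac{4\Gamma}{\epsilon}\Big\rceil+\big\lceil\log_2(L+\|\theta_0\|)\big\rceil.$$

*Proof.* Let $t\ge\lceil\log_2(L+\|\theta_0\|)\rceil$, and let $a$ be an optimal action at $s$. Lemma 4.1 gives $\tau\in[t,t+w)$ with $A_\tau(s,a)<\xi$. By Lemma 2.1,
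$$V_{t+w}(s)\ge V_\tau(s)>Q_\tau(s,a)-\xi\ge Q_t(s,a)-\xi\ge V^*(s)-\gamma\|V^*-V_t\|_\infty-\xi.$$
After $k$ windows of length $w$, the error is at most $2\Gamma\gamma^k+\Gamma\xi$. This is at most $\epsilon$ for $k=\lceil\Gamma\log(4\Gamma/\epsilon)\rceil$, and the error never increases afterwards. ∎

On the MDP of Theorem 3.5, Algorithm 1 thus needs only $\mathrm{poly}(n,\Delta)$ iterations. Its steps are exponentially long, and no step-size rule with a comparable guarantee can avoid this.

**Theorem 4.3 (Long steps are necessary).** Let $n$ be large. On $\mathfrak C_n$, which has $n+1$ states and $\Gamma=16n$, there is $\theta_0$ with $\|\theta_0\|_\infty\le140n$ such that the following holds. For any step sizes $\eta_t\ge0$, if $\theta_{t+1}=\theta_t+\eta_tg_t$ and $J^*-J(\theta_T)\le1/4$, then $\sum_{t<T}\|d_t\|\ge2^{n/4}$.

*Proof.* Take $\kappa=2^{-n}$ and $\theta_0=\theta^Y$ as in Lemma 3.3. If the sum exceeds $2^n$, we are done. Otherwise the second case of that lemma applies. ∎

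Theorem 4.2 does not carry over to DR-SOPO.

**Proposition 4.4.** There is a four-state MDP such that, for all large $X$, some $\theta_0$ of norm $\mathcal O(X)$ has the following property. DR-SOPO with exact derivatives and any radii $\Delta_t\ge2$ stays $1/5$-suboptimal for $\Omega(X)$ iterations. Algorithm 1 is $1/10$-optimal after $\mathcal O(\log X)$ iterations.

## 5 Discussion

For unregularized softmax policies, the question of Liu et al. (2023) has a negative answer when the radius cap is fixed independently of the MDP. Their dimension-reduced and full-dimensional methods can both need exponentially many iterations, even with exact derivatives. The plain gradient direction is enough for a polynomial bound once the radius is allowed to double.

Theorem 4.2 counts exact gradient evaluations in real arithmetic. The probabilities it produces are far too small to sample, so it is not a sample complexity bound.

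The MDP in Theorem 3.5 grows with the cap, so that theorem says nothing about radii of order $\sqrt{|\mathcal S|}$ or larger. We do not know whether full trust-region Newton with such radii is polynomial, or whether DR-SOPO with such radii is polynomial from the uniform policy.

## Appendix A Detailed proofs

### A.1 Proof of Lemma 3.1

Let dots denote derivatives along a unit vector $z$, and put $\bar z_i=\sum_x\pi_i(x)z(i,x)$. Differentiating $V_i=\sum_x\pi_i(x)Q_i(x)$ gives
$$\dot V_i=\sum_x\pi_i(x)A_i(x)z(i,x)+\sum_x\pi_i(x)\dot Q_i(x).$$
By (4), the first sum is at most $\|G\|$ in absolute value. Induction on $i$ gives $|\dot V_i|\le i\|G\|$. Next,
$$\ddot V_i=\sum_x\pi_i(x)A_i(x)\big(z(i,x)-\bar z_i\big)^2+2\sum_x\dot\pi_i(x)\dot Q_i(x)+\sum_x\pi_i(x)\ddot Q_i(x).$$
Here $(z(i,x)-\bar z_i)^2\le2$ and $\sum_x|\dot\pi_i(x)|\le1$. Hence
$$|\ddot V_i|\le(4+2n)\|G\|+\max_{j<i}|\ddot V_j|,$$
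and $|\ddot F|\le n^2(2n+4)\|G\|\le3n^3\|G\|$.

Grönwall's inequality now gives $\|G(\theta+d)-G(\theta)\|\le(e^{3n^3\|d\|}-1)\|G(\theta)\|$, which implies the second claim. ∎

### A.2 Proof of Lemma 3.2

If $\|G\|\ge\delta/(12n^2)$, then $K\|G\|\ge2$ and the claim is trivial. Assume otherwise.

Let $\bar\pi$ play a most likely action at each state, choosing $\mathsf h$ at the states $j>i$. These actions have probability at least $1/3$. By (4), their advantages are at most $3\|G\|$ in absolute value. Induction on $j$ gives $|V_j-V_j^{\bar\pi}|\le3n\|G\|$. So it suffices to show that $\bar\pi$ is $\pi^{(i-1)}$ or $\pi^{(i)}$.

For $i=0$ we have $\bar\pi=\pi^{(0)}$. For $i\ge1$ we have
$$F^{\bar\pi}\ge F(\theta)-3n^2\|G\|>F^{(i-1)}-\delta/2.\tag{8}$$

Suppose $\bar\pi$ does not advance at some $j<i$. By (3), its values at $j$ and at all later states are at most $\delta$. Then $F^{\bar\pi}\le F^{(i-1)}-7/8+n\delta$, which contradicts (8).

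Suppose instead that $\bar\pi$ advances below $i$ and plays $\mathsf b$ at $i$. Its value at $i$ is at most $\delta^2$, while $V_i^{(i-1)}\ge7\delta/8$. At no other state does its value exceed that of $\pi^{(i-1)}$. This also contradicts (8). ∎

### A.3 Proof of Lemma 3.3

Subtracting from $e_t$ its mean at each state changes no policy and does not increase $\|e_t\|$. We may therefore assume that the logits at each state always sum to zero. Put
$$\Lambda=\log\frac1\kappa,\qquad G_t=G(\theta_t),\qquad u_t=\frac{G_t}{\|G_t\|},$$
$$W_t=\max_{\tau\le t}\log\frac1{\|G_\tau\|},\qquad E_t=2\kappa\sum_{\tau\le t}\lambda_\tau.$$
We often use that $\kappa\cdot\mathcal O(n^5)$ is smaller than any given constant for large $n$. By (4), $\|G_0\|\le8n^2e^{-Y}$, so
$$W_t\ge200\Lambda.\tag{9}$$

The sequence $F(\theta_t)$ is nondecreasing. In the second case of the lemma this is Lemma 2.1. In the first case, Lemma 3.1 gives
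$$F(\theta_{t+1})-F(\theta_t)\ge\lambda_t\|G_t\|(1-\kappa-12n^3\kappa)\ge\tfrac12\lambda_t\|G_t\|.\tag{10}$$

Set $i_0=0$. If $i_t<n$ and $u_t(i_t+1,\mathsf a)>\kappa$, we say that state $i_t+1$ is *released* at time $t$, and we set $i_{t+1}=i_t+1$. Otherwise $i_{t+1}=i_t$. We will prove the following for every $t\le T$ with $i_t<n$:

$(\mathrm P_t)$ The point $\theta_t$ is in stage $i_t$, and its policy has $\pi_j(\mathsf a),\pi_j(\mathsf b)\le\kappa^3$ for all $j>i_t$.

**Step 1: consequences of $(\mathrm P_t)$.** Fix $j>i_t$ and take $k$ from Lemma 3.2. Every advantage at $\theta_t$ is within $2K\|G_t\|$ of its value under $\pi^{(k)}$. By (4), (6) and $2nK\kappa^3\le\kappa$,
$$u_t(j,\mathsf b)\le\kappa,\qquad\text{and}\qquad|u_t(j,\mathsf b)|\le\kappa\ \text{ if }j\ge i_t+2.\tag{11}$$

Suppose $\|G_t\|\le\kappa$. Then $2K\|G_t\|\le\delta/4$, so $|A_j(\mathsf a)|\ge\delta/2$ and $\pi_j(\mathsf a)\le2\|G_t\|/\delta$. Since $\pi_j(\mathsf h)\ge1/3$, we get
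$$\|G_t\|\le\kappa\ \Longrightarrow\ \theta_t(j,\mathsf h)-\theta_t(j,\mathsf a)\ge\log\frac1{\|G_t\|}-\Lambda.\tag{12}$$

Now suppose $u_t(j,\mathsf a)>\kappa$. Then $A_j(\mathsf a)>0$ and $\|G_t\|\le2n\pi_j(\mathsf a)/\kappa\le\kappa$. By (6), this forces $j=k+1$. Hence $k=i_t$, and $j$ is released at time $t$. Also $A_j(\mathsf b)\le-\delta/4$, so $\pi_j(\mathsf b)\le4\|G_t\|/\delta$. At the release of $j$ we therefore have
$$\pi_j(\mathsf b)\le\kappa^{-2}\pi_j(\mathsf a),\qquad\|G_t\|\le\kappa^{-2}\pi_j(\mathsf a),\qquad F(\theta_t)\ge F^{(j-1)}-\delta/4.\tag{13}$$
The last inequality uses Lemma 3.2 and $nK\kappa\le\delta/4$.

**Step 2: the accumulated error is small.** We claim that for $t<T$, the statements $(\mathrm P_0),\dots,(\mathrm P_t)$ imply
$$E_t\le W_t/200.\tag{14}$$
In the second case $E_t\le2$, and (9) suffices.

In the first case we use a length estimate in the style of Łojasiewicz and Kurdyka (1998). Let
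$$\psi(y)=\min_{0\le k\le n}|y-F^{(k)}|+e^{-W_t}.$$
For $\tau\le t$, let $I_\tau$ be the interval of length $\lambda_\tau\|G_\tau\|/2$ with left endpoint $F(\theta_\tau)$. By (10), these intervals lie in $[-n,n]$ and have disjoint interiors. By Lemma 3.2, $\psi\le(nK+2)\|G_\tau\|$ on $I_\tau$. Therefore
$$\sum_{\tau\le t}\lambda_\tau\le2(nK+2)\int_{-n}^n\frac{\mathrm dy}{\psi(y)}\le4(nK+2)(n+1)\log\big(1+2ne^{W_t}\big)=\mathcal O(n^5)\,W_t.$$
This proves (14).

**Step 3: the induction.** The statement $(\mathrm P_0)$ holds by the choice of $\theta^Y$. Assume $(\mathrm P_0),\dots,(\mathrm P_t)$ with $t<T$, and fix $j>i_{t+1}$.

By Step 1, $u_\tau(j,\mathsf a)\le\kappa$ and $u_\tau(j,\mathsf b)\le\kappa$ for all $\tau\le t$. So over any subinterval of $[0,t+1]$, the logits of $\mathsf a$ and $\mathsf b$ at $j$ each rise by at most $E_t$, and the logit of $\mathsf h$ falls by at most $2E_t$. In particular, the logits of $\mathsf a$ and $\mathsf b$ never exceed $E_t$.

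Let $\tau\le t$ attain $W_t$. By (9), $\|G_\tau\|\le\kappa$. By (12) and the zero sum,
$$2\theta_\tau(j,\mathsf h)+\theta_\tau(j,\mathsf b)\ge W_t-\Lambda.$$
Using (9) and (14), we obtain
$$\theta_{t+1}(j,\mathsf h)-E_t\ \ge\ \tfrac12(W_t-\Lambda-E_t)-3E_t\ \ge\ 0.48\,W_t\ \ge\ 3\Lambda.\tag{15}$$
This gives the probability bounds in $(\mathrm P_{t+1})$. If $i_{t+1}\ge1$, the required bound on $F$ follows from (13) at the latest release and the monotonicity of $F$. So $(\mathrm P_{t+1})$ holds.

**Step 4: amplification.** Let $t_j$ be the release time of state $j$, and put $R_j=W_{t_j}$. Fix $j\ge2$ with $t_j<T$, and put $E=E_{t_j}$. Let $\tau\le t_{j-1}$ attain $R_{j-1}$.

For $t\le\tau$ we have $j\ge i_t+2$, so (11) gives $|\theta_\tau(j,\mathsf b)|\le E$. By (12) and the zero sum,
$$-2\theta_\tau(j,\mathsf a)-\theta_\tau(j,\mathsf b)\ge R_{j-1}-\Lambda.$$
Between times $\tau$ and $t_j$, the logit of $\mathsf a$ rises by at most $E$. Hence
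$$y:=-\theta_{t_j}(j,\mathsf a)\ge\tfrac12(R_{j-1}-\Lambda-3E).$$
The first inequality in (13) gives $\theta_{t_j}(j,\mathsf b)\le-y+2\Lambda$. By the zero sum, $\theta_{t_j}(j,\mathsf h)-\theta_{t_j}(j,\mathsf a)\ge3y-2\Lambda$. The second inequality in (13), together with (9) and (14), then gives
$$R_j\ge3y-4\Lambda\ge\tfrac32R_{j-1}-\tfrac{11}2\Lambda-\tfrac92E\ge\tfrac32R_{j-1}-\tfrac1{20}R_j.$$
So $R_j\ge\frac{10}7R_{j-1}\ge\sqrt2\,R_{j-1}$.

**Step 5: conclusion.** Suppose $i_t\le n/2$. By $(\mathrm P_t)$, at least $n/2$ states have value at most $\delta+2\kappa^3\le1/8$. Hence
$$J^*-J(\theta_t)\ge\frac{3n}{8(n+1)}>\frac14.$$
It follows that state $j=\lfloor n/2\rfloor+1$ is released at a time $t_j<T$. By (9) and Step 4, $R_j\ge100\Lambda\,2^{n/4}$. The iterate that attains $R_j$ has $i_t\le n/2$, which proves the last claim of the lemma.

Finally, apply (15) to state $n$ with $t=t_j$. Its logit of $\mathsf h$ has moved by at least
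$$48\Lambda\,2^{n/4}-201\Lambda\ge2\cdot2^{n/4}.$$
Step $t$ moves it by at most $2\lambda_t$, so $\sum_{t<T}\lambda_t\ge2^{n/4}$. ∎

### A.4 Proof of Theorem 3.4

Let $\kappa=n^{-6}$. By (5), we may work on $\mathfrak C_n$ from $\theta^Y$, where $Y=201\log(1/\kappa)$.

Consider an accepted step, and let $p$ be the orthogonal projection of $\nabla m_t(d_t)$ onto $\mathcal L_t$. Since $\nabla m_t(0)\in\mathcal L_t$, condition (7) gives
$$\|p-g_t\|\le\|\nabla m_t(d_t)-\nabla m_t(0)\|+\|\nabla m_t(0)-g_t\|\le\tfrac38\kappa\|g_t\|.$$
So $p\ne0$, and the optimality condition for (2) gives $d_t=\Delta_tp/\|p\|$. Moreover,
$$\Big\|\frac p{\|p\|}-\frac{g_t}{\|g_t\|}\Big\|\le\frac{2\|p-g_t\|}{\|g_t\|}\le\kappa.$$
The first case of Lemma 3.3 applies with $\lambda_t=\|d_t\|\le n^{-10}$. Reaching accuracy $1/4$ therefore takes at least $n^{10}2^{n/4}$ iterations.

For the three models named in the theorem, Lemma 3.1 bounds the left side of (7) by $6n^{-7}\|g_t\|$. This is enough for large $n$. ∎

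### A.5 Proof of Theorem 3.5

Take $N=\lceil\Delta^2n^{20}\rceil$ disjoint copies of $\mathfrak L_n$, with uniform $\rho$. The return is the average of the returns of the copies. Call a vector *diagonal* if its $N$ blocks are equal.

Suppose $\theta_t$ is diagonal. Then $g_t$ is diagonal, and $H_t$ maps diagonal vectors to diagonal vectors. Compared with one copy, the norm of the gradient is divided by $\sqrt N$ and the norm of the Hessian by $N$. Lemma 3.1 gives
$$\Delta\|H_t\|\le3n^3\Delta\|g_t\|/\sqrt N\le3n^{-7}\|g_t\|.\tag{16}$$

We show by induction that all steps are diagonal. For DR-SOPO and for Krylov methods, $\mathcal L_t$ consists of diagonal vectors. For Newton, an accepted step satisfies $(\mu I-H_t)d_t=g_t$ with a multiplier $\mu\ge0$. Then $\mu\Delta\ge\|g_t\|-\Delta\|H_t\|$, and (16) gives $\mu>\|H_t\|$. So $d_t=(\mu I-H_t)^{-1}g_t$ is diagonal.

Each block of an accepted step therefore solves (2) for the quadratic model of one copy. Its subspace contains the gradient of that copy, and its radius is $\Delta_t/\sqrt N\le n^{-10}$. Theorem 3.4 applies. ∎

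### A.6 Proof of Corollary 3.6

At a diagonal point, (4) gives $\|g_t\|\le2\sqrt{n/N}\le1/9$, and (16) gives $\|H_t\|\le\|g_t\|$. The cubic model is nonnegative at its maximizer, so
$$\|d_t\|^2\le6\|g_t\|+3\|g_t\|\|d_t\|.$$
This implies $\|d_t\|\le1$, and then $\|d_t\|\le3\|g_t\|^{1/2}$.

The step $d_t$ also maximizes the quadratic model over the ball of radius $\|d_t\|$. So the run is a run of trust-region Newton with radii at most one, and by Section A.5 it stays diagonal. By Lemma 3.3, it cannot reach accuracy $1/4$ before some iterate has $\|g_t\|\le\exp(-2^{n/4})$.

By (16), the function $\log\|\nabla J\|$ is $1$-Lipschitz on the diagonal. Hence
$$\|g_{t+1}\|^{-1/2}\le(1+\|d_t\|)\,\|g_t\|^{-1/2}\le\|g_t\|^{-1/2}+3.$$
The entry of $g_0$ for action $\mathsf a$ at state $1$ shows that $\|g_0\|\ge n^{-\mathcal O(1)}$. The number of iterations is thus at least
$$\tfrac13\big(\exp(2^{n/4-1})-n^{\mathcal O(1)}\big),$$
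which exceeds $\exp(2^{n/5})$ for large $n$. ∎

### A.7 Proof of Lemma 4.1

Suppose that $A_t(s^*,a^*)\ge\xi$ at $w$ consecutive times $t\ge t_0$. Define the *depth* of a pair $(s,a)$ at time $t$ as $\max_b\theta_t(s,b)-\theta_t(s,a)$.

**Step 1: a stretch on which $a^*$ has bounded depth.** Let
$$U_t=\{b:\ \theta_t(s^*,b)>\theta_t(s^*,a^*)-L\}.$$
We have $|A_t|\le2\Gamma$ and $2\Gamma e^{-L}\le\xi/m$. So (1) gives
$$|d_t(s^*,b)|\le d_t(s^*,a^*)/m\qquad\text{for }b\notin U_t.\tag{17}$$
Hence $U_{t+1}\subseteq U_t$. These sets contain $a^*$, so they take at most $|\mathcal A|$ values. There are therefore $5m$ consecutive times $\tau,\dots,\tau+5m-1$ at which $U_t$ equals one set $U$. From now on $t$ ranges over these times.

Consider
$$\Psi_t=\sum_{b\in U}\big(\theta_t(s^*,b)-\theta_t(s^*,a^*)+L\big).$$
The entries of $d_t$ at $s^*$ sum to zero. By (17),
$$\Psi_{t+1}-\Psi_t=-\sum_{b\notin U}d_t(s^*,b)-|U|\,d_t(s^*,a^*)\le0.$$
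Every term of $\Psi_t$ is positive, and $U$ contains an action with the largest logit. So the depth of $(s^*,a^*)$ is at most $\Psi_\tau$. Since $\|\theta_\tau\|\le\|\theta_0\|+\Delta_\tau$ and $\Delta_\tau\ge L+\|\theta_0\|$,
$$\Psi_\tau\le m(2\|\theta_\tau\|+L)\le4m\Delta_\tau=:D.$$
By (1), $\|g_t\|\ge\rho_{\min}\xi e^{-D}/m$ throughout the stretch.

**Step 2: deep pairs return slowly.** Call a pair *deep* if its depth is at least $3D$. For a deep pair, $|g_t(s,a)|\le2\Gamma^2e^{-3D}$. Therefore
$$|d_t(s,a)|\le\Delta_te^{L-2D}\le2^{5m}\Delta_\tau e^{-D}\le1,$$
where we used $\Delta_\tau\ge L>3$.

The largest logit at any state falls by at most $3D$ in one step. To see this, suppose first that some action that is not deep has a positive increment. That action ends within $3D$ of the old maximum, or above it. If there is no such action, the positive increments at this state sum to at most $m$. By the zero sum, no logit then falls by more than $m\le3D$.

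It follows that the depth of a deep pair decreases by at most $4D$ in one step.

**Step 3: every late step buries a pair.** Let $t\ge\tau+4m$. Since $2^{4m}\ge28m^3$ for $m\ge2$,
$$\Delta_t\ge28m^3\Delta_\tau\ge m(4m+6)D.$$
We have $\|d_t\|_1\ge\Delta_t$, so at some state $s$ the entries of $d_t$ have $\ell_1$ norm at least $\Delta_t/|\mathcal S|$. By the zero sum, there are actions $a^+$ and $a^-$ with
$$d_t(s,a^+)\ge\frac{\Delta_t}{2m},\qquad d_t(s,a^-)\le-\frac{\Delta_t}{2m}.$$
Both increments exceed one in absolute value, so neither pair is deep at time $t$. After the step, the depth of $(s,a^-)$ is at least
$$\Delta_t/m-3D\ge3D+4mD.$$
By Step 2, this pair stays deep through time $\tau+5m$.

Each of the $m$ steps $t=\tau+4m,\dots,\tau+5m-1$ thus turns a pair that is not deep into one that stays deep. At time $\tau+5m$, all $m$ pairs are deep. This is impossible, because every state has an action of depth zero. ∎

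### A.8 Proof of Proposition 4.4

Take three states with two actions each, paying $1$ and $0$. Both actions lead to an absorbing state of reward zero. Let $\gamma=1/2$ and let $\rho$ be uniform. Then
$$J=\tfrac14\sum_{i=1}^3\frac1{1+e^{-x_i}},$$
where $x_i$ is the logit difference at state $i$. On vectors that sum to zero at each of these states and vanish at the absorbing state, the map $\theta\mapsto x$ is $\sqrt2$ times an isometry. So we may work in $x$, with radii at least $2\sqrt2$. Rejected steps only add iterations, and we ignore them.

Start from $x=(X,X+3,-3X)$. As long as
$$x_1,x_2\in[X,3X/2],\qquad|x_1-x_2|\le4,\qquad x_3\le-5X/2,\tag{18}$$
the quadratic model divided by $e^{-x_1}/4$ equals
$$z_1+rz_2-\tfrac12(z_1^2+rz_2^2),\qquad r=e^{x_1-x_2},$$
up to errors $\mathcal O(e^{-X})$ in all its coefficients.

The first step is along the gradient. It equals $\frac{1+r^2}{1+r^3}(1,r,0)+\mathcal O(e^{-X})$ with $r=e^{-3}$, and it leaves $r\in(0.12,0.14)$.

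Let $\zeta_t$ be the third coordinate of step $t$. Suppose that at time $t\ge1$ we have (18), $r\in[0.1,0.2]$ and $|\zeta_{t-1}|\le e^{-X/2}$. Suppose also that the previous step is either the first step or begins with $(1,1)+\mathcal O(e^{-X})$.

The projections of the gradient and of the previous step on the first two coordinates then form an angle bounded away from zero. So $\mathcal L_t$ is the graph, over these coordinates, of a linear map of norm $\mathcal O(|\zeta_{t-1}|+e^{-X})$. On this plane the model is strictly concave. Its maximizer has $(z_1,z_2)=(1,1)+\mathcal O(e^{-X})$ and lies inside the trust region. Consequently
$$|\zeta_t|\le C(|\zeta_{t-1}|+e^{-X})$$
for an absolute constant $C$.

By induction, all these conditions persist for $t\le cX$, where $c>0$ is a small absolute constant. During this time $x_3\le-5X/2$, so $J^*-J\ge1/5$. The bound for Algorithm 1 is Theorem 4.2. ∎
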